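\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\gap}{gap}

\begin{document}
\title{A Short Proof of the Complexity Bounds for Saddle Point Problems over Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for SPPs over Time-Varying Networks}
\institute{}
\maketitle

\begin{abstract}
Beznosikov, Rogozin, Kovalev and Gasnikov showed that smooth strongly-convex-strongly-concave problems over time-varying networks require $\Omega(\chi\frac{L}{\mu}\log\frac1\varepsilon)$ communication rounds. We give a short, self-contained proof of their theorem, with explicit constants for all $L>\mu>0$ and $\chi\geq1$. The hard problem is a chain whose solution is exactly a geometric progression. Its links are distributed according to the schedule of the network, so that a single invariant controls the spread of information. We also include a brief proof of the nearly matching upper bound.
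\end{abstract}

\section{Introduction}

Suppose that $M$ devices have to solve the saddle point problem
\begin{equation}\label{SPP}
\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y):=\frac1M\sum_{m=0}^{M-1}f_m(x,y),
\end{equation}
where $f_m$ is known to device $m$ alone. There is no server. Messages travel along the edges of a connected graph, and this graph may be replaced after every round. Beznosikov, Rogozin, Kovalev and Gasnikov \cite{BRKG} found the number of rounds needed in this setting, up to a logarithm. It is proportional to the condition number $L/\mu$ of the functions and to the condition number $\chi$ of the network. The main purpose of this paper is to simplify the proof of their lower bound.

\subsection{Our contribution}

\textit{Lower bounds.} We prove \cite[Theorem 1]{BRKG} with $18$ instead of $256$ in the exponent, and with the constant $1$ instead of $\Omega(\cdot)$. All devices take turns as the hub of a star. We cut time into periods and give the $j$-th link of a chain to the devices that are not hubs in the $j$-th period. This rule reduces the analysis of the network to an induction of a few lines. The saddle point is found by substitution, and the error is estimated term by term.

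\textit{Near-optimal algorithm.} For completeness we also prove the upper bound \cite[Theorem 2]{BRKG}. Here we follow the idea of \cite{BRKG} and view the algorithm as a perturbed extragradient method. This part is independent of the lower bound.

\subsection{Related works}

\textit{Earlier proofs.} In \cite{BRKG} the lower bound is obtained by combining the functions of \cite{BSG} with the network of \cite{KGRG}. Detailed arguments of this kind appear in \cite[Theorem 3.4]{KBS}, for finite sums and $\chi\ge3$, and in \cite[Theorem 5]{NRMG}. The latter changes only two edges per round, a refinement that we do not pursue. These proofs rest on the example of Zhang, Hong and Zhang \cite{ZHZ}. One passes to the dual problem, guesses an approximate solution, bounds its distance from the true one, and enlarges the dimension to absorb the error. Separately, one bounds the time that information needs to cross a group of relay nodes, and counts the crossings. Table~\ref{tab} shows what replaces these steps.

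\textit{Ideas that we reuse.} Chains that reveal one coordinate at a time are classical \cite{Nes}. They were split between devices in \cite{AS,SBBLM}, and by residue classes in \cite{HXZ}. Changing the last diagonal entry to make the solution exactly geometric is known from minimization \cite{LZ}. A skew-symmetric tridiagonal chain with non-constant weights and a geometric saddle point is used in \cite{NC} for non-distributed problems. The star with a moving hub is due to \cite{KGRG}, where only the relay nodes serve as hubs. Adjusting one edge weight to reach a prescribed $\chi$ comes from \cite{SBBLM}. To our knowledge, the rule for assigning the links and the invariant \eqref{inv} are new.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lll}
\hline
 & \textbf{earlier route \cite{BSG,KBS,NRMG}} & \textbf{this paper}\\ \hline
solution & approximate, via the dual & exact, $z_i^*=q^i$\\
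error & perturbation and tail lemmas & termwise comparison \eqref{tail}\\
network & crossings of a relay group & invariant \eqref{inv}\\
dimension & depends on $K$ and $L/\mu$ & any $d>6K/\chi$\\ \hline
\end{tabular}
\vspace{0.2cm}
\caption{Steps in the proof of the lower bound for $K$ communication rounds.}
\label{tab}
\end{table}

\section{Preliminaries}

Norms are Euclidean. The sets $\mathcal X,\mathcal Y$ are closed and convex, $\Z=\mathcal X\times\mathcal Y$, $z=(x,y)$, and $\proj$ is the projection onto $\Z$. The \emph{operator} of a function $g(x,y)$ is $(\nabla_xg,-\nabla_yg)$. We write $F$ and $F_m$ for the operators of $f$ and $f_m$, and $z^*=(x^*,y^*)$ for a saddle point of \eqref{SPP}.

\textbf{Problem setting.} A function with operator $G$ is \emph{$L$-smooth} if $G$ is $L$-Lipschitz. It is \emph{$\mu$-strongly-convex-strongly-concave} if
\[
\langle G(z)-G(z'),z-z'\rangle\ge\mu\|z-z'\|^2\qquad\text{for all }z,z'\in\Z.
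\]
The value $\mu=0$ gives the convex-concave case. For $\mu>0$ the saddle point is unique.

\textbf{Network setting.} Round $t=0,1,\dots$ uses a connected undirected graph $\mathcal G(t)$ on the devices. A \emph{gossip matrix} $W(t)$ is a symmetric positive semi-definite $M\times M$ matrix whose kernel consists of the constant vectors and whose off-diagonal entries vanish outside the edges of $\mathcal G(t)$. Any Laplacian with positive edge weights is an example. The \emph{condition number} of $W(t)$ is the ratio $\lambda_1/\lambda_{M-1}$ of its largest and smallest positive eigenvalues, and $\chi$ is the maximum of this ratio over $t$.

\section{Main part}

We first prove the lower bound and then turn to the algorithm.

\subsection{Lower bounds}

The class of algorithms is that of \cite[Definition 1]{BRKG}.

\begin{definition}\label{proc}
Device $m$ has memories $\mathcal M_m^x$ and $\mathcal M_m^y$, both initially $\{0\}$.
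\begin{itemize}
\item[$\bullet$] \textbf{Local computation:} each device $m$ stores finitely many points
\[
x\in\spn\{x',\nabla_xf_m(x'',y'')\},\qquad y\in\spn\{y',\nabla_yf_m(x'',y'')\},
\]
where $x',x''\in\mathcal M_m^x$ and $y',y''\in\mathcal M_m^y$.
\item[$\bullet$] \textbf{Communication:} in round $t$, simultaneously for all $m$, the memory $\mathcal M_m^x$ becomes the span of the $x$-memories of $m$ and its neighbours in $\mathcal G(t)$. The same holds for $y$.
\item[$\bullet$] \textbf{Output:} any $x\in\spn\bigcup_m\mathcal M_m^x$ and $y\in\spn\bigcup_m\mathcal M_m^y$.
\end{itemize}
\end{definition}

\begin{theorem}\label{lower}
Let $L>\mu>0$, $\chi\ge1$ and $d\ge1$. There exist a problem \eqref{SPP} on $\R^d\times\R^d$ with $L$-smooth, $\mu$-strongly-convex-strongly-concave functions $f_m$ and $y^*\ne0$, and connected graphs $\mathcal G(t)$ with gossip matrices of condition number exactly $\chi$, with the following property. If $d>6K/\chi$, then every output $z^K$ obtained after $K$ communication rounds and any number of local computations satisfies
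\[
\|z^K-z^*\|^2\ \ge\ \exp\left(-\frac{18\mu}{L-\mu}\cdot\frac K\chi\right)\|y^*\|^2 .
\]
\end{theorem}

In the proof, coordinate $j+1$ can be discovered only through link $j$. The devices that hold this link are leaves throughout period $j$, and a hub that hears from them is replaced before it can pass anything on.

\begin{proof}
\textit{The network.} Let $n=\max\{1,\lfloor\chi/3\rfloor\}\ge\chi/6$ and $M=3n$. Device numbers are read modulo $M$. For $\chi\ge3$, let $\mathcal G(t)$ be the star with hub $t$. For $\chi<3$, let it be the triangle.

Let $W(t)$ be the Laplacian with weight $w\ge1$ on one edge $\{a,b\}$ and weight $1$ on the others. At $w=1$ its condition number is $M$ for the star (the spectrum is $0,1,\dots,1,M$) and $1$ for the triangle, so it is at most $\chi$. It tends to infinity with $w$. Indeed, $\lambda_1\ge w$, while $\lambda_{M-1}$ is at most the Rayleigh quotient of $e_a+e_b-2e_c$, for a third vertex $c$, and this quotient does not depend on $w$. By continuity, some $w$ gives exactly $\chi$.

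\smallskip
\textit{The functions.} Define $q\in(0,1)$ by
\begin{equation}\label{q}
\frac1q-q=\frac{3\mu}{L-\mu},
\end{equation}
and order the coordinates as $(z_1,\dots,z_{2d})=(x_1,y_1,\dots,x_d,y_d)$. The \emph{links} $\varphi_0,\dots,\varphi_{2d}$ and their operators $G_j$ are
\begin{align*}
\varphi_0&=-z_1, & G_0(z)&=-e_1,\\
\varphi_j&=(-1)^{j+1}z_jz_{j+1}, & G_j(z)&=z_{j+1}e_j-z_je_{j+1}\qquad(0<j<2d),\\
\varphi_{2d}&=-\tfrac q2z_{2d}^2, & G_{2d}(z)&=qz_{2d}e_{2d}.
\end{align*}
Round $s$ belongs to \emph{period} $p(s)=\lfloor s/(2n)\rfloor$. Period $j$ thus names $2n$ distinct devices, namely those $s$ with $p(s)=j$. \emph{We give link $j$ to the other $n$ devices}, and set
\[
f_m=\frac\mu2\|x\|^2-\frac\mu2\|y\|^2+(L-\mu)\sum_{j\text{ held by }m}\varphi_j .
\]
Two consecutive periods name every device, so no device holds two consecutive links. The links of one device therefore involve disjoint coordinates. The Jacobian of the sum of their operators is block diagonal, with blocks $0$, $q$ and $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. It has norm at most $1$ and a non-negative quadratic form. Hence $f_m$ is $L$-smooth and $\mu$-strongly-convex-strongly-concave.

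Each link is held by a third of the devices, so
\[
F(z)_i=\mu z_i+\frac{L-\mu}3\,(z_{i+1}-z_{i-1}),\qquad\text{where } z_0:=1,\quad z_{2d+1}:=qz_{2d}.
\]
By \eqref{q}, this vanishes at $z_i^*=q^i$. In particular, $y_i^*=q^{2i}\neq0$.

\smallskip
\textit{The spread of information.} Let $E_j=\{z:\ z_i=0\text{ for all }i>j\}$. Say that device $m$ \emph{is in} $E_j$ if $\mathcal M_m^x\times\mathcal M_m^y\subseteq E_j$. For $i<j$ the operator $G_i$ takes values in $E_j$, and for $i>j$ it vanishes on $E_j$. Thus
\begin{equation}\label{local}
\text{a device without link $j$ cannot leave $E_j$ by local computations.}
\end{equation}
We claim that $z^K\in E_{k+1}$, where $k=\lfloor K/n\rfloor$.

For the triangle, $k=K$. Every device lacks link $j$ or link $j+1$, so by \eqref{local} local computations started in $E_j$ stay in $E_{j+1}$. The $K$ rounds separate $K+1$ phases of local computation, and the claim follows.

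For the stars, we show that whenever exactly $t$ rounds have been completed,
\begin{equation}\label{inv}
\text{device $s$ is in $E_{p(s)}$ for every integer $s\ge t$.}
\end{equation}
This holds at the start. Local computations preserve it by \eqref{local}, because device $s$ does not hold link $p(s)$. Now perform round $t$ and fix $s\ge t+1$. If device $s$ is a leaf, it hears only from device $t$. If it is the hub, then $s\ge t+M$, and it hears from devices $t+1,\dots,t+M-1$. In both cases each sender has a number $s'$ with $t\le s'<s$, so it was in $E_{p(s')}\subseteq E_{p(s)}$. This proves \eqref{inv}.

The numbers $s=K,\dots,K+3n-1$ cover all devices. They satisfy $s<(k+4)n\le2n(k+2)$, so $p(s)\le k+1$. The claim follows from \eqref{inv} with $t=K$.

\smallskip
\textit{The error.} We have $k\le6K/\chi<d$, so the coordinates $k+2,\dots,k+1+d$ exist. They vanish for every $z\in E_{k+1}$, and therefore
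\begin{equation}\label{tail}
\|z-z^*\|^2\ge\sum_{i=1}^dq^{2(k+1+i)}\ge q^{2k}\sum_{i=1}^dq^{4i}\ge\exp\left(-\frac{3\mu k}{L-\mu}\right)\|y^*\|^2 .
\end{equation}
The last step uses \eqref{q} and $2\ln(1/q)\le1/q-q$. Substituting $k\le6K/\chi$ completes the proof. \qed
\end{proof}

The function $f$ and its saddle point do not depend on $\chi$. The number of devices does, and this is unavoidable: connected graphs carry every memory to every device within $M-1$ rounds, whatever the weights.

\begin{corollary}
Let $0<\varepsilon<1$, $\Lambda=\frac{L-\mu}{3\mu}\ln\frac1\varepsilon$ and $d>\Lambda$. For the problem above, an output with $\|z-z^*\|^2\le\varepsilon\|y^*\|^2$ requires at least $\chi\Lambda/6$ communication rounds and at least $\Lambda$ steps of local computation.
\end{corollary}

\begin{proof}
By \eqref{tail}, such an output can lie in $E_{k+1}$ only if $k\ge\Lambda$. After $K$ rounds we may take $k=\lfloor K/n\rfloor\le6K/\chi$. After $T$ local steps we may take $k=T$, since $F_m(E_j)\subseteq E_{j+1}$ for all $m$ and $j$. \qed
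\end{proof}

The same example covers the convex-concave case, where the error is
\[
\gap(x,y)=\max_{y'\in\mathcal Y}f(x,y')-\min_{x'\in\mathcal X}f(x',y).
\]
Given $K\ge\chi$, take $\mu=L\chi/(2K)$, so that $q\ge1/4$. Let $\mathcal X=\mathcal Y$ be the ball of radius $\|x^*\|$ about the origin. The saddle point is unchanged, and projections only rescale vectors. Since $y^*=qx^*$, the diameter $D$ of $\Z$ satisfies $D^2\le128\|y^*\|^2$. For a feasible output, Theorem~\ref{lower} gives
\[
\gap(z^K)\ge\frac\mu2\|z^K-z^*\|^2\ge\frac\mu2e^{-18}\|y^*\|^2=\Omega\left(\frac{LD^2\chi}K\right).
\]
Replacing $f_m(z)$ by $c^2f_m(z/c)$ and scaling the balls by $c$ yields any prescribed diameter.

\subsection{Near-optimal algorithm}

The procedure \texttt{Gossip} takes one vector from each device and applies the matrices $I-W(t)/\lambda_1(W(t))$ for $H$ consecutive rounds. The algorithm \texttt{TVDESM} of \cite{BRKG} starts from $z_m^0=z^0\in\Z$ and iterates
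\begin{align*}
z_m^{k+1/2}&=\proj\Big(\texttt{Gossip}\big(\{z_i^k-\gamma F_i(z_i^k)\}_i\big)_m\Big),\\
z_m^{k+1}&=\proj\Big(\texttt{Gossip}\big(\{z_i^k-\gamma F_i(z_i^{k+1/2})\}_i\big)_m\Big).
\end{align*}
In this subsection subscripts denote devices. Note that $T$ iterations take $K=2HT$ rounds.

\begin{theorem}\label{upper}
Let $f$ be $L$-smooth and $\mu$-strongly-convex-strongly-concave, $0\le\mu\le L$, with a saddle point $z^*$. Let every $f_m$ be $L_{\max}$-smooth. Fix $0<\gamma\le\frac1{4L}$, $T\ge1$ and $\eta>0$, and put
\begin{gather*}
R_0=\|z^0-z^*\|,\qquad Q=\gamma\max_m\|F_m(z^*)\|,\\
a=1+\gamma L_{\max},\qquad B=a^2(R_0+\eta)+Q.
\end{gather*}
If $H\ge\chi\ln(\sqrt M\,Ta^2B/\eta)$, then for every $m$
\[
\|z_m^T-z^*\|\le e^{-\gamma\mu T/2}R_0+2\eta .
\]
If, in addition, $\Z$ has diameter at most $D$, then $z_{avg}=\frac1{MT}\sum_{k<T}\sum_mz_m^{k+1/2}$ satisfies
\[
\gap(z_{avg})\le\frac{D^2+10(D+Q)\eta}{2\gamma T}.
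\]
\end{theorem}

\begin{proof}
\textit{An exact step.} We recall the classical extragradient estimate \cite{Kor,Nem}. For $v,u\in\Z$, let $w=\proj(v-\gamma F(v))$ and $v_+=\proj(v-\gamma F(w))$. The two projections and the smoothness of $f$ give
\begin{align*}
2\gamma\langle F(w),v_+-u\rangle&\le\|v-u\|^2-\|v_+-u\|^2-\|v_+-v\|^2,\\
2\gamma\langle F(v),w-v_+\rangle&\le\|v_+-v\|^2-\|v_+-w\|^2-\|w-v\|^2,\\
2\gamma\langle F(w)-F(v),w-v_+\rangle&\le\gamma^2L^2\|w-v\|^2+\|v_+-w\|^2.
\end{align*}
Adding them, we get
\begin{equation}\label{eg}
2\gamma\langle F(w),w-u\rangle\le\|v-u\|^2-\|v_+-u\|^2-\tfrac12\|w-v\|^2 .
\end{equation}
For $u=z^*$ the left side is at least $2\gamma\mu\|w-z^*\|^2\ge\gamma\mu\|v-z^*\|^2-\frac12\|w-v\|^2$. Hence
\begin{equation}\label{contr}
\|v_+-z^*\|\le e^{-\gamma\mu/2}\|v-z^*\| .
\end{equation}
Also $\|w-z^*\|\le a\|v-z^*\|$, because $z^*=\proj(z^*-\gamma F(z^*))$.

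\smallskip
\textit{Comparison with the algorithm.} Put $\delta=\eta/(Ta^2)$. A gossip round preserves the mean and multiplies the Frobenius norm of the deviation from it by at most $1-1/\chi$. So if all inputs of \texttt{Gossip} are within $B$ of $z^*$, all outputs are within $\sqrt MBe^{-H/\chi}\le\delta$ of the mean input.

Starting from $v^0=z^0$, we construct points $v^k\in\Z$, with exact steps $w^k$ and $v_+^k$, such that
\begin{equation}\label{shadow}
\|z_m^{k+1/2}-w^k\|\le(a+1)\delta,\quad\|v^{k+1}-v_+^k\|\le a^2\delta,\quad\|z_m^{k+1}-v^{k+1}\|\le\delta
\end{equation}
for all $m$ and $k<T$. Suppose this holds for all earlier iterations. Then $\|z_m^k-v^k\|\le\delta$. By \eqref{contr}, $r:=\|v^k-z^*\|\le R_0+ka^2\delta$, so $r+\delta\le R_0+\eta$.

The inputs of the first call are within $a(r+\delta)+Q\le B$ of $z^*$, and their mean is within $a\delta$ of $v^k-\gamma F(v^k)$. This gives the first bound in \eqref{shadow}. The inputs of the second call are then within
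\[
r+\delta+(a-1)\big(ar+(a+1)\delta\big)+Q\le a^2(r+\delta)+Q\le B
\]
of $z^*$, and their mean is within $\delta+(a-1)(a+1)\delta=a^2\delta$ of $v^k-\gamma F(w^k)$. Taking $v^{k+1}$ to be the projection of this mean gives the other two bounds.

\smallskip
\textit{The estimates.} By \eqref{contr} and \eqref{shadow}, $\|z_m^T-z^*\|\le e^{-\gamma\mu T/2}R_0+Ta^2\delta+\delta$, which proves the first assertion. For the second, sum \eqref{eg} over $k$, using $\|v^{k+1}-u\|^2\le\|v_+^k-u\|^2+2Da^2\delta$. By convexity-concavity, the mean $\bar w$ of $w^0,\dots,w^{T-1}$ satisfies
\[
\gap(\bar w)\le\max_{u\in\Z}\frac1T\sum_{k<T}\langle F(w^k),w^k-u\rangle\le\frac{D^2+2D\eta}{2\gamma T}.
\]
On $\Z$ we have $\|F\|\le(D+Q)/\gamma$, so $\gap$ is Lipschitz with constant $2(D+Q)/\gamma$. It remains to note that $\|z_{avg}-\bar w\|\le(a+1)\delta\le2\eta/T$. \qed
\end{proof}

\begin{corollary}
With $\gamma=\frac1{4L}$ and a suitable $H=\tilde{\mathcal O}(\chi)$, the algorithm reaches

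$\bullet$ squared distance $\varepsilon$ in $\mathcal O\big(\frac L\mu\log\frac{R_0^2}\varepsilon\big)$ local steps and $\tilde{\mathcal O}\big(\chi\frac L\mu\big)$ rounds, if $\mu>0$;

$\bullet$ gap $\varepsilon$ in $\mathcal O\big(\frac{LD^2}\varepsilon\big)$ local steps and $\tilde{\mathcal O}\big(\chi\frac{LD^2}\varepsilon\big)$ rounds, if $\Z$ has diameter at most $D$.
\end{corollary}

\begin{proof}
Take $\eta=\sqrt\varepsilon/4$ in the first case and $\eta=D^2/(10(D+Q))$ in the second. Since $K=2HT$, Theorem~\ref{upper} gives, respectively,
\[
\|z_m^T-z^*\|^2\le2R_0^2\exp\left(-\frac{\mu K}{8LH}\right)+\frac\varepsilon2,\qquad\gap(z_{avg})\le\frac{8LD^2H}K .
\]
So $T=\lceil\frac{4L}\mu\ln\frac{4R_0^2}\varepsilon\rceil$ and $T=\lceil4LD^2/\varepsilon\rceil$ iterations suffice. \qed
\end{proof}

By convexity, the distance bound also holds for the mean of the $z_m^T$. These are the rates of \cite[Theorem 2]{BRKG}, where the notation $\tilde{\mathcal O}$ suppresses the logarithmic factor $H/\chi$.

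\section{Conclusion}

The lower bound of \cite{BRKG} follows from two observations. A skew-symmetric chain with one modified diagonal entry has a geometric solution, so no dual problem or approximation argument is needed. If the hubs of period $j$ do not hold link $j$, then each device stays behind the period in which it will next be the hub, so no crossings have to be counted.

Like the original theorem, our result concerns span-based algorithms and graphs that may change arbitrarily between rounds. It would be interesting to find an equally short invariant for the slowly varying networks of \cite{NRMG}.

\end{document}
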